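# Worst-case synchronization rates of multi-agent systems with underestimating signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the dynamics $\dot x=D^{-1}As(x)-x$ synchronizes $N$ agents on a connected undirected graph, when the signal $s$ is non-decreasing, Lipschitz and globally underestimating. We prove that disagreement decays exponentially, at a rate independent of $s$, after a transient that is polynomial in $N$ and in the Lipschitz constant. For individual trajectories, we determine the worst-case rate on every graph within a factor of two. On bounded-degree graphs, it has the order of the inverse hitting time. Agents can also approach agreement and then separate again, so our guarantee uniform in the initial state carries the spectral gap as an extra factor. This guarantee is asymptotically exact on line graphs. The worst uniform rate over all graphs has order $N^{-6}$, against $N^{-3}$ for linear consensus, and one fixed signal of slope at most $2$ attains this order.

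**Index Terms.** Consensus dynamics, convergence rate, lower bounds, nonlinear interactions.

## I. INTRODUCTION

The speed of linear consensus is set by the spectral gap of the interaction graph. For the normalized dynamics on $N$ agents, the smallest possible gap has order $N^{-3}$ [4], [5]. Convergence times have also been studied for several quantized protocols [6], [7], in some cases through hitting times of random walks.

Less is known when agents transmit a nonlinear function of their state. Couthures, Varma, Lasaulce and Morărescu [1, Prop. 3] showed that a monotone signal which underestimates the state synchronizes every connected graph. Their proof uses LaSalle's principle and gives no rate. The closest subsequent work [2] rules out non-synchronized equilibria for all monotone $K$-Lipschitz signals when $K\lambda_2<1$, where $\lambda_2$ is the second eigenvalue of $D^{-1}A$, and shows that this threshold is sharp. Related conditions for sigmoidal signals appear in [3]. On poorly connected graphs, the threshold barely allows slopes above $1$, whereas underestimating signals may be arbitrarily steep.

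This paper determines how far the result of [1] can be made quantitative, with no condition linking $K$ and $\lambda_2$. Let $\gamma_{\rm p}$ be the best exponential rate valid for each trajectory of each underestimating signal. Let $\gamma_{\rm u}$ be the best rate when the prefactor must not depend on the initial state. We use the spectral gap $\beta$, capped at $1$, and a graph constant $\eta$ related to hitting times. There are three contributions.

1. On every connected graph, $\gamma_{\rm u}\ge\eta\beta\ge N^{-6}$, with a polynomial transient (Theorem 1).
2. On every connected graph, $\eta\le\gamma_{\rm p}\le2\eta$ (Theorem 2).
3. The bound $\eta\beta$ has the right order on the four families below, and the right constant on line graphs (Theorem 3).

| Graph | Linear consensus | $\gamma_{\rm p}$ | $\gamma_{\rm u}$ |
|---|---|---|---|
| Barbell | $\Theta(N^{-3})$ | $\Theta(N^{-3})$ | $\Theta(N^{-6})$ |
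| Line | $\sim\pi^2/(2N^2)$ | $\sim\pi^2/(8N^2)$ | $\sim\pi^4/(16N^4)$ |
| Hypercube | $2/\log_2N$ | $\Theta(\log N/N)$ | $\Theta(1/N)$ |
| $d$-regular expanders | $\Theta(1)$ | $\Theta(d/N)$ | $\Theta(d/N)$ |

Several tools are borrowed. Lemma 2 is inspired by the moving-target estimate for reversible chains [8]. Lemma 4 uses phase coordinates, an exponential change of variables and averaging, all classical for oscillators [9]. The arcs of Section III-C come from the mountain-pass description of the Fučík spectrum [10].

Section II defines the model and the rates. Section III estimates $\eta$, proves the guarantee, and constructs slow solutions. Section IV lists what remains open.

**Notation.** Inequalities and scalar functions act on vectors componentwise. We write $x^\pm=\max\{\pm x,0\}$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The canonical basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

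## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph on $N\ge2$ agents, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_i)$. Put
$$P=D^{-1}A,\qquad L=I-P,\qquad \mathrm{vol}=\sum_id_i,\qquad \mu_i=d_i/\mathrm{vol}.$$
We use the inner product $\langle u,v\rangle=\sum_i\mu_iu_iv_i$, its norm $\|\cdot\|$, and the mean $\bar u=\langle u,\mathbf 1\rangle$. Then $\|u\|\le\|u\|_\infty\le N\|u\|$, the matrix $P$ is self-adjoint, and
$$\langle u,Lv\rangle=\frac1{\mathrm{vol}}\sum_{\{i,j\}\in\mathcal E}(u_i-u_j)(v_i-v_j).\tag{1}$$
The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, with orthonormal eigenvectors $v_k$. Set $\beta=\min\{1,1-\lambda_2\}$.

The state $x\in[-1,1]^N$ follows
$$\dot x=Ps(x)-x.\tag{2}$$
The signal $s:[-1,1]\to[-1,1]$ is non-decreasing and $K$-Lipschitz, with $K\ge1$. It is also *underestimating*, meaning that $x(s(x)-x)\le0$ for all $x$. In particular, $x\le s(x)\le0$ on $[-1,0]$.

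The system is cooperative, so ordered initial states give ordered solutions [11]. Hence $[-1,0]^N$ is forward invariant. The *reflection* $-x$ of a solution solves (2) for the underestimating signal $-s(-\,\cdot)$.

**Definition 1.** The *pointwise rate* $\gamma_{\rm p}(\mathcal G)$ is the supremum of the $\gamma$ such that, for every underestimating signal, every solution satisfies
$$\operatorname{osc}x(t)\le Ce^{-\gamma t}\quad\text{for all }t\ge0$$
with some constant $C$. The *uniform rate* $\gamma_{\rm u}(\mathcal G)$ is defined in the same way, except that $C$ may depend on $s$ and $\mathcal G$ but not on $x(0)$.

The signal $s=0$ shows that $\gamma_{\rm u}\le\gamma_{\rm p}\le1$. Both rates concern disagreement only. The common value may converge more slowly, as it does for $s=\tanh$.

**Definition 2.** The *pinning constant* of $\mathcal G$ is
$$\eta=\inf\left\{\frac{\langle w^+,Lw\rangle}{\|w^+\|^2}:\ w^+\ne0,\ \min_i(Pw)_i\le0\right\}.$$

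Its numerator is a sum of two non-negative terms:
$$\langle w^+,Lw\rangle=\langle w^+,Lw^+\rangle+\langle Pw^+,w^-\rangle.\tag{3}$$

## III. ANALYSIS

We first estimate $\eta$. We then show that disagreement decays at rate $\eta$ until the last agent overtakes a recent position of the first. After that, the agents follow one scalar trajectory with different delays, and these delays contract. Finally, we construct solutions that are slow in the first stage and that regain their disagreement in the second.

### A. The pinning constant

Define
$$h_i=\sum_{k\ge2}\frac{\lambda_k^2}{1-\lambda_k}v_k(i)^2,\qquad H=\max\left\{\max_ih_i,\ \max_{\{i,j\}\in\mathcal E}\frac{\mathrm{vol}}{d_id_j}\right\}.$$

**Proposition 1.** We have $N^{-3}\le\eta\le\beta$ and $\dfrac1{7H}\le\eta\le\dfrac2H$.

*Proof.* Let $w$ be as in Definition 2, and put $u=w^+$ and $q=\langle u,Lw\rangle$. Some entry of $u$ vanishes. Apply Cauchy–Schwarz in (1) along a path from that entry to a largest one. With (3), this gives $q\ge N^{-3}\|u\|^2$. The choices $w=e_i$ and $w=v_2$ give $\eta\le\beta$.

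Next, $|(Pu)_k-\bar u|^2\le h_k\langle u,Lu\rangle\le Hq$ for every $k$. Suppose that $4Hq<\bar u^2$. Then $Pu>\bar u/2$ everywhere. Take $i$ with $(Pw)_i\le0$. Since $P_{ij}\le H\mu_j$,
$$\bar u/2<(Pw^-)_i\le H\,\overline{w^-}.$$
By (3), $q\ge\bar u^2/(4H)$, a contradiction. Thus $\bar u^2\le4Hq$.

Summing $P_{ij}\le H\mu_j$ over $j$ gives $H\ge1$, so $(1-\lambda_2)^{-1}\le2+\sum_i\mu_ih_i\le3H$. Therefore $\|u\|^2-\bar u^2\le3Hq$, and $\eta\ge1/(7H)$.

For the upper bound, take first
$$w=\mathbf 1-\frac1{h_i}\sum_{k\ge2}\frac{\lambda_kv_k(i)}{1-\lambda_k}v_k,$$
where $i$ maximizes $h_i$. Then $(Pw)_i=0$ and $\|w^+\|\ge\bar w=1$. By (3) applied to $-w$, we have $\langle w^+,Lw\rangle\le\langle w,Lw\rangle=1/h_i$.

For an edge $\{i,j\}$, take instead $w=\mathbf 1-d_ie_j$. Then $(Pw)_i=0$, and the quotient equals $d_i\mu_j/(1-\mu_j)\le2d_id_j/\mathrm{vol}$. ∎

**Remark 1.** The mean hitting time of $i$ for the stationary random walk is $E_i=\sum_{k\ge2}v_k(i)^2/(1-\lambda_k)$ [12]. Hence $h_i=E_i-1/\mu_i+2$ and $E_i\ge1/(4\mu_i)$. It follows that
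$$H/4\le\max_iE_i\le(1+\max_id_i)H.$$
On a $d$-regular graph, $\sum_k\lambda_k^2v_k(i)^2=N/d$, so $N/d\le H\le N/(d\beta)$.

### B. A rate that holds for every underestimating signal

Along a solution, write
$$m=\min_ix_i,\qquad M=\max_ix_i,\qquad \rho=\max_{i,j}|s(x_j)-x_i|.$$
Then $\operatorname{osc}x\le2\rho\le4\|x\|_\infty$. Since $\|\dot x\|_\infty\le\rho$, we also have
$$\rho(t+u)\le e^{(K+1)u}\rho(t),\qquad u\ge0.\tag{4}$$

**Lemma 1.** If $x(t)\le0$, then $m$ is non-decreasing after time $t$, and
$$\operatorname{osc}x(t)\le N^{2N}\big(m(t+1)-m(t)\big),\qquad \rho(t)\le2KN^{2N}\big(m(t+1)-m(t)\big).$$

*Proof.* Here $\dot x\ge-Lx$, so $x(t+u)\ge e^{-uL}x(t)$. The matrix $e^{-uL}$ is stochastic, so $m$ is non-decreasing. For vertices $i,j$ at distance $k<N$, we have $(e^{-L})_{ij}\ge e^{-1}(P^k)_{ij}/k!\ge N^{-2N}$. This gives the first inequality.

After time $t$ we also have $\dot x_i\ge s(m(t))-x_i$. Hence $m(t+1)-m(t)\ge\frac12\big(s(m(t))-m(t)\big)$. The second inequality follows from $\rho\le K\operatorname{osc}x+s(m)-m$. ∎

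The next lemma shows that as long as some agent is above a level, all the others approach that level or pass it. The agent above the level may change over time.

**Lemma 2.** Let $\ell\in[-1,0]$, and suppose that $M\ge\ell$ on $[t,t+T]$. Then
$$\ell-m(t+T)\le2(NT+1)e^{-\eta T}\|x(t)-\ell\mathbf 1\|_\infty.$$

*Proof.* We first show that
$$\min_i(Pw)_i\le0\quad\Longrightarrow\quad\langle w^+,(Pw)^+\rangle\le(1-\eta)\|w^+\|^2.\tag{5}$$
Choose $\tau\in[0,1]$ such that $\hat w=w^+-\tau w^-$ satisfies $\min_i(P\hat w)_i=0$. Then $P\hat w\ge(Pw)^+$ and $\hat w^+=w^+$. Definition 2, applied to $\hat w$, gives (5).

Shift time so that the interval is $[0,T]$, and put $r=\|x(0)-\ell\mathbf 1\|_\infty$. Let $w$ solve
$$\dot w=-w+\ell\mathbf 1-s(x),\qquad w(0)=-r\mathbf 1.$$
The derivative of $\ell\mathbf 1-x-Pw$ is the negative of this vector, so
$$0\le\ell\mathbf 1-x-Pw\le2re^{-t}\mathbf 1.\tag{6}$$
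In particular, $\min_i(Pw)_i\le\ell-M\le0$.

Underestimation gives $s(x_i)\ge\min\{x_i,\ell\}$. Hence $\ell\mathbf 1-s(x)\le(Pw)^++2re^{-t}\mathbf 1$, and (5) yields
$$\tfrac12\tfrac{d}{dt}\|w^+\|^2\le-\eta\|w^+\|^2+2re^{-t}\|w^+\|.$$
Since $w^+(0)=0$ and $\eta\le1$, we obtain $\|w^+(T)\|\le2rTe^{-\eta T}$. The claim follows from (6). ∎

Fix $\varepsilon\in(0,1/2]$, and put $a=(1-\varepsilon)\eta$ and $b=(1-\varepsilon)\beta$. In this subsection, $Q$ denotes a positive quantity bounded by $(NK/\varepsilon)^C$ for an absolute constant $C$. It may change from line to line. Since $\eta\ge N^{-3}$, we can fix $T$ with $1\le T\le Q$ and
$$8KN^{2N}(NT+1)e^{-\varepsilon\eta T}\le1.\tag{7}$$

**Lemma 3.** Every solution satisfies one of the following.

1. For all $t\ge0$, $\rho(t)\le e^{Q-at}$.
2. Up to reflection, there are times $t'<t_1\le t'+T+1$ such that $M(t')\le0$, $M(t')<m(t_1)$, and $\rho(t)\le e^{Q-at}$ on $[0,t_1]$.

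*Proof.* Let $t_0$ be the first time at which $x\le0$ or $x\ge0$. Lemma 2 with $\ell=0$, applied to $x$ and to its reflection, gives $\rho(t)\le4(Nt+1)e^{-\eta t}\le e^{Q-at}$ for $t\le t_0$. If $t_0=\infty$, we are done. Otherwise, reflect if necessary so that $x\le0$ from time $t_0$ on.

Put $u_k=t_0+kT$ and $\ell_k=m(u_k+T+1)$. Suppose that $M\ge\ell_k$ on $[u_k,u_k+T+1]$. Then $m(u_k)\le\ell_k\le M(u_k)$, so $\|x(u_k)-\ell_k\mathbf 1\|_\infty\le2\rho(u_k)$. Lemmas 1 and 2, together with (7), give
$$\rho(u_{k+1})\le2KN^{2N}\big(\ell_k-m(u_{k+1})\big)\le e^{-aT}\rho(u_k).$$
If the supposition holds for all $k$, then (4) gives case 1. Otherwise, take the first $k$ for which it fails and put $t_1=u_k+T+1$. Then (4) gives case 2. ∎

We now introduce delays for case 2. Let $c$ solve $\dot c=s(c)-c$ with $c(0)=M(t')$. By comparison,
$$c(u)\mathbf 1\le x(t_1+u)\le c(u+t_1-t')\mathbf 1,\qquad u\ge0.$$
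The function $c$ is not constant, because $c(0)<m(t_1)$. Therefore
$$0<\dot c\le1,\qquad \dot c(0)\le\rho(t')\le e^{Q-at_1}.\tag{8}$$
We can thus write
$$x_i(t_1+u)=c(\theta_i(u)),\qquad\theta_i(u)=u+\phi_i(u),\qquad0\le\phi_i\le T+1.$$
Comparison with time shifts of $c$ shows that $\min_i\phi_i$ is non-decreasing and $\max_i\phi_i$ is non-increasing. Put $\Theta=\operatorname{osc}\phi$.

The delays contract when measured against the clock
$$\psi(u)=u+\log\dot c(u).$$
Since $s\circ c=c+\dot c$, we have almost everywhere
$$(s\circ c)'=\dot c\,\dot\psi,\qquad0\le\dot\psi\le K,\qquad|(\log\dot c)'|\le K.$$
With $y=s(x(t_1+u))$, equation (2) becomes
$$\dot\phi_i=-\frac{(Ly)_i}{\dot c(\theta_i)}=\sum_jP_{ij}\int_{\theta_i}^{\theta_j}\frac{\dot c(r)}{\dot c(\theta_i)}\,\dot\psi(r)\,dr.\tag{9}$$

**Lemma 4.** For all $u\ge0$,
$$\Theta(u)\le\exp\Big(Q(1+\sqrt u)-b\big(\psi(u)-\psi(0)\big)\Big).$$

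*Proof.* Put $\delta=\varepsilon\beta/(40NK)$, so that $1/\delta\le Q$. Let $u_*\in[0,\infty]$ be the first time at which $\Theta\le\delta$.

*Step 1: large delays.* We show that
$$\psi(u)-\psi(0)\le Q(1+\sqrt u)\qquad\text{for }u\le u_*.\tag{10}$$
Let $U=\sum_i\mu_ie^{-\phi_i}$. By (9) and (1),
$$-\dot U=\frac{e^u}{\mathrm{vol}}\sum_{\{i,j\}\in\mathcal E}\big|e^{-\psi(\theta_i)}-e^{-\psi(\theta_j)}\big|\,\big|s(c(\theta_i))-s(c(\theta_j))\big|.$$
Put $\vartheta=\min_i\theta_i$ and $\tilde\theta_i=\min\{\theta_i,\vartheta+\delta\}$. Replacing $\theta$ by $\tilde\theta$ does not increase any factor in the sum. On $[\vartheta,\vartheta+\delta]$, both $\dot c$ and $e^{-\psi}$ are at least $1/e$ times their values at $\vartheta$. Moreover, $e^u\dot c(\vartheta)e^{-\psi(\vartheta)}=e^{u-\vartheta}\ge U$. Consequently, for $u<u_*$,
$$-\frac{\dot U}{U}\ge\frac1{e^2\,\mathrm{vol}}\sum_{\{i,j\}\in\mathcal E}\big(\psi(\tilde\theta_i)-\psi(\tilde\theta_j)\big)^2\ge\frac{J(\vartheta)^2}{e^2N^3},$$
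where $J(r)=\psi(r+\delta)-\psi(r)$. The last inequality is Cauchy–Schwarz along a path from a smallest $\theta_i$ to a largest one. Since $e^{-T-1}\le U\le1$, it follows that $\int_0^uJ(\vartheta)^2\le Q$, and hence $\int_0^uJ(\vartheta)\le Q\sqrt u$.

On the other hand, $0\le J\le K\delta$, and $\vartheta(u)-u$ is non-decreasing with values in $[0,T+1]$. A change of variables gives
$$\int_0^uJ(\vartheta)\ge\int_{\vartheta(0)}^{\vartheta(u)}J(r)\,dr-K\delta(T+1)\ge\delta\big(\psi(u)-\psi(0)-Q\big).$$
Here we used $\int_A^BJ\ge\delta\big(\psi(B)-\psi(A+\delta)\big)$. This proves (10), and hence the lemma for $u\le u_*$.

*Step 2: small delays.* Let $u\ge u_*$. We may assume $\Theta(u)>0$. Choose $\phi^*$ in all the nested intervals $[\min_i\phi_i,\max_i\phi_i]$, and define
$$\xi_i=\phi_i-\phi^*,\qquad\psi_*(u)=\psi(u+\phi^*),\qquad\chi_i=\psi(\theta_i)-\psi_*,\qquad\omega=\operatorname{osc}\chi.$$
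Then $|\xi_i|\le\Theta$ and $|\chi_i|\le\omega\le K\Theta$. The ratios in (9) lie in $[e^{-K\Theta},e^{K\Theta}]$, so
$$\|\dot\xi+L\chi\|_\infty\le2K\Theta\omega,\qquad\|\dot\xi\|_\infty\le3K\Theta.$$

Since $\dot\psi$ may be discontinuous, we cannot linearize $\chi$ pointwise in time. Instead, introduce the corrector
$$B_i=\int_0^{\xi_i}\big(\psi(u+\phi^*+r)-\psi_*(u)\big)\,dr\in[0,K\Theta^2/2].$$
Its derivative is $\dot B_i=\chi_i+\chi_i\dot\xi_i-\dot\psi_*\xi_i$. For $\zeta=\xi+LB$, the terms $L\chi$ cancel:
$$\dot\zeta+\dot\psi_*L\zeta=\dot\psi_*L^2B+(\dot\xi+L\chi)+L\big((\chi_i\dot\xi_i)_i\big).$$
The right side has sup norm at most $K\Theta(\delta\dot\psi_*+8\omega)$.

Let $\nu=\|\zeta-\bar\zeta\mathbf 1\|$. Since $|\operatorname{osc}\zeta-\Theta|\le K\Theta^2\le\Theta/2$, we have $\nu\le2\Theta$ and $\Theta\le4N\nu$. Thus
$$\tfrac d{du}\log\nu\le-\beta\dot\psi_*+4NK(\delta\dot\psi_*+8\omega).$$
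After $u_*$, all the $\phi_i$ stay in $[\phi_0,\phi_0+\delta]$, where $\phi_0=\min_i\phi_i(u_*)$. Hence $\omega(u)\le J(u+\phi_0)$, which gives
$$\int_{u_*}^u\omega\le\delta\big(\psi(u)-\psi(u_*)+Q\big).$$
We also have $|\psi_*-\psi|\le Q$ and $36NK\delta\le\varepsilon\beta$. Integration therefore yields
$$\Theta(u)\le\exp\big(Q-b(\psi(u)-\psi(u_*))\big).$$
Combining this with (10) at $u_*$ completes the proof. ∎

**Theorem 1.** There is an absolute constant $C$ such that, for every connected graph, every $K$-Lipschitz underestimating signal and every $\varepsilon\in(0,1/2]$, all solutions of (2) satisfy
$$\operatorname{osc}x(t)\le\exp\Big((NK/\varepsilon)^C-(1-\varepsilon)^2\eta\beta\,t\Big),\qquad t\ge0.$$
In particular, $\gamma_{\rm u}\ge\eta\beta\ge N^{-6}$. Moreover, $\gamma_{\rm p}\ge\eta$.

*Proof.* In case 1 of Lemma 3, and for $t\le t_1$ in case 2, the bound follows from $a\ge ab$. For later times in case 2, Lemma 4 and (8) give
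$$\begin{aligned}\operatorname{osc}x(t_1+u)&\le e^{K(T+1)}\dot c(u)\Theta(u)\\&\le e^{Q(1+\sqrt u)}\,\dot c(u)^{1-b}\,\dot c(0)^b\,e^{-bu}\\&\le\exp\big(Q-ab\,t_1-(1-\varepsilon)bu\big).\end{aligned}$$
In the last step we used $Q\sqrt u\le\varepsilon bu+Q^2/(\varepsilon b)$. Since $a\le1-\varepsilon$, the first claim follows.

The same estimates show that each individual solution has rate at least $\min\{a,(1-\varepsilon)b\}\ge(1-\varepsilon)^2\eta$. Letting $\varepsilon\to0$ gives $\gamma_{\rm p}\ge\eta$. ∎

**Remark 2.** After a translation by $-1$, Theorem 1 also applies to overestimating signals with $x(0)\in[0,1]^N$. By reflection, it therefore gives a rate for [1, Cor. 1].

### C. Slow solutions on every graph

For $K>1$, let $\sigma(z)=\max\{z,Kz\}$. Let $s_K$ be the odd signal given by
$$s_K(x)=\min\{0,\,-\tfrac12+\sigma(x+\tfrac12)\},\qquad x\in[-1,0].$$
It is non-decreasing, $K$-Lipschitz and underestimating. It consists of a dead zone joined to the identity by ramps of slope $K$. Its fixed point $-\frac12$ is semi-stable in the terminology of [2].

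While $\|z\|_\infty\le1/(2K)$, the state $x=z-\frac12\mathbf 1$ solves (2) with signal $s_K$ exactly when
$$\dot z=P\sigma(z)-z.\tag{11}$$
This system is positively homogeneous, so its bounded solutions can be scaled into that range. It reduces to $\dot z=-Lz$ on the non-positive orthant and to $\dot z=(KP-I)z$ on the non-negative one. Both orthants are invariant, and their non-zero solutions enter the interior immediately.

**Definition 3.** For $y\ne0$, let
$$R(y)=\frac{\langle y,Py\rangle}{\|y^-\|^2+\|y^+\|^2/K}.$$
For $\alpha\ge0$, an *$\alpha$-arc* is a continuous curve in $\mathbb R^N\setminus\{0\}$, from a non-positive vector to a non-negative one, along which $R\ge1-\alpha$.

**Lemma 5.** If a solution of (11) satisfies $R(\sigma(z(0)))\ge1-\alpha$, then
$$\|z(t')\|_\infty\ge\frac{e^{-\alpha(t'-t)}}{N\sqrt K}\|z(t)\|_\infty,\qquad0\le t\le t'.\tag{12}$$
If an $\alpha$-arc exists, then (2) with signal $s_K$ has a solution with $\inf_te^{\alpha t}\operatorname{osc}x(t)>0$.

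*Proof.* Write $y=\sigma(z)=Sz$, where $S$ is diagonal with entries in $\{1,K\}$. Then $\dot y=S\dot z$ almost everywhere. Put $F=\langle z,y\rangle$ and $G=\langle y,Py\rangle$, so that $R(y)=G/F$. We have
$$\dot F=2G-2F,\qquad\dot G=2\langle SPy,Py\rangle-2G.$$
By Cauchy–Schwarz, $G^2=\langle Sz,Py\rangle^2\le F\langle SPy,Py\rangle$. Hence $G/F$ is non-decreasing, and $\dot F\ge-2\alpha F$. Since $N^{-2}\|z\|_\infty^2\le F\le K\|z\|_\infty^2$, we obtain (12).

Now start (11) from $\sigma^{-1}(y)$, with $y$ on the arc. The parameters whose solutions enter the open negative orthant form a non-empty open set. The same holds for the open positive orthant, and the two sets are disjoint. By connectedness, some solution has $\min_iz_i\le0\le\max_iz_i$ at all times. For this solution, $\operatorname{osc}z\ge\|z\|_\infty$.

Because $\dot z\ge-Lz$, the first estimate of Lemma 1 applies and gives $\operatorname{osc}z(t)\le N^{2N}|\min_iz_i(0)|$. The solution is therefore bounded. Scale it and apply (12). ∎

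**Lemma 6.** Let $w,g\in\mathbb R^N$ satisfy $w^+\ne0$, $g\ge0$, $g\ne0$ and $\langle Pw,g\rangle\le0$. Put
$$\alpha_w=\frac{\langle w^+,Lw^+\rangle+2\langle Pw^+,w^-\rangle}{\|w^+\|^2}.$$
If $\alpha_w<\alpha<1$, then for all large $K$ there is an $\alpha$-arc in the convex cone generated by $-w^+$, $w^-$, $g$ and $\mathbf 1$.

*Proof.* Start at $y=-w^+$ and move along three segments.

1. Add $rw^-$, with $r$ increasing from $0$ to $1$.
2. Add increasing multiples of $g$ until $\bar y\ge0$.
3. Add increasing multiples of $\mathbf 1$ until $y\ge0$.

On the first segment, $\langle y,Py\rangle\ge(1-\alpha_w)\|w^+\|^2>0$. This quadratic form does not decrease on the second segment, because $\langle Pw,g\rangle\le0$. It does not decrease on the third, because $\bar y\ge0$. Throughout, $\|y^-\|\le\|w^+\|$. The curve is bounded and independent of $K$, so $\|y^+\|^2/K\to0$ uniformly. ∎

**Theorem 2.** Every connected graph satisfies $\eta\le\gamma_{\rm p}\le2\eta$. If the graph is $d$-regular and $N\ge3$, the signal $s_{2d}$ already has a solution whose disagreement is at least a positive constant times $e^{-4dt/(N-2)}$.

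*Proof.* The lower bound is in Theorem 1. If $\eta\ge1/2$, the upper bound follows from $\gamma_{\rm p}\le1$. Otherwise, take $w$ nearly optimal in Definition 2, and take $g=e_i$ with $(Pw)_i\le0$. By (3), $\alpha_w\le2\langle w^+,Lw\rangle/\|w^+\|^2$. Lemmas 5 and 6 give $\gamma_{\rm p}\le2\eta$.

In the regular case, choose an edge $\{i,j\}$ and consider $y=-\mathbf 1+r(e_i+e_j)$ for $r\ge0$. With $K=2d$, the numerator $G$ and denominator $F$ of $R(y)$ satisfy
$$G=1-\frac{4r}N+\frac{2r^2}{dN},\qquad1-\frac2N\le F\le1+\frac{r^2}{dN}.$$
Thus $F-G\le4d/N$. Since $R$ is invariant under positive scaling, the segment from $-\mathbf 1$ to $e_i+e_j$ is an $\alpha$-arc with $\alpha=4d/(N-2)$. Apply Lemma 5. ∎

A single edge can therefore slow down a bounded-degree expander by a factor of order $N$, with a signal that does not depend on $N$.

### D. Return of disagreement

We now show that the factor $\beta$ in Theorem 1 is needed.

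**Definition 4.** A connected graph is *layered* if it has a partition $\mathcal V_0,\dots,\mathcal V_n$, with $n\ge1$, such that each agent of $\mathcal V_k$ has a fraction $p_k$ of its neighbors in $\mathcal V_{k+1}$, a fraction $q_k$ in $\mathcal V_{k-1}$, and the rest in $\mathcal V_k$.

For such a graph, let $\mathcal C$ be the cone of vectors that are constant on layers and non-decreasing in $k$. Let $\lambda$ be the largest eigenvalue of $P$ on the mean-zero vectors that are constant on layers. Put $\kappa=\min\{\mu(\mathcal V_0),\mu(\mathcal V_n)\}$.

**Proposition 2.** Suppose that $\mathcal C$ contains an $\alpha$-arc for some $K>1$. For every $t_1\ge0$, system (2) with signal $s_K$ has a solution and a time $t_2>t_1$ such that
$$\operatorname{osc}x(t_1)\le e^{-\alpha t_1},\qquad\operatorname{osc}x(t_2)\ge\frac\kappa{2K}\Big(N\sqrt K\,e^{\alpha t_1}\Big)^{-\frac{K(1-\lambda)}{K-1}}.$$
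In particular, $\gamma_{\rm u}\le\frac K{K-1}\alpha(1-\lambda)$. If $\lambda\ge0$, the hypothesis holds with $\alpha=1-\lambda$ for every $K>1$.

*Proof.* Let $z$ be constant on layers, with increments $\Delta_k=z_{k+1}-z_k$. The increments of $(I+P)z$ are
$$q_k\Delta_{k-1}+(2-p_k-q_{k+1})\Delta_k+p_{k+1}\Delta_{k+1}.$$
This map on increments is non-negative and irreducible. So $I+P$ preserves $\mathcal C$, and by Perron–Frobenius, $\lambda$ has a strictly increasing mean-zero eigenvector $v$.

Normalize $v$ by $\overline{v^+}=\overline{v^-}=1$. Its end values then have modulus at least $1$. The sums $\sum_{l>k}\mu(\mathcal V_l)v_l$ are unimodal in $k$, so they lie in $[\kappa,1]$ for $0\le k<n$. Summation by parts gives
$$\kappa\operatorname{osc}z\le\langle z,v\rangle\le\operatorname{osc}z,\qquad z\in\mathcal C.\tag{13}$$

An Euler step for (11) has the form
$$h(I+P)\sigma(z)+\big[z-h(z+\sigma(z))\big].$$
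It preserves $\mathcal C$ when $h\le1/(K+1)$, because the bracket is then a non-decreasing scalar function of $z$. Hence the flow of (11) preserves the closed cone $\mathcal C$.

By the intermediate value theorem, some solution with $\sigma(z(0))$ on the arc satisfies $\min_iz_i(t_1)=0$. Put
$$r=\|z(t_1)\|_\infty=\operatorname{osc}z(t_1),\qquad\Lambda=N\sqrt K\,e^{\alpha t_1},\qquad\tau=\frac{\log\Lambda}{K-1}.$$
By (12), $r>0$ and $\|z\|_\infty\le\Lambda r$ on $[0,t_1]$. After $t_1$, we have $z(t_1+u)=e^{(KP-I)u}z(t_1)$. So the same bound holds up to $t_2=t_1+\tau$.

Scale the solution so that $\Lambda r=1/(2K)$. It then gives a solution of (2) on $[0,t_2]$, and $r\le e^{-\alpha t_1}$. By (13),
$$\operatorname{osc}z(t_2)\ge e^{(K\lambda-1)\tau}\langle z(t_1),v\rangle\ge\kappa\,r\Lambda\,e^{-K(1-\lambda)\tau},$$
which is the stated bound. Letting $t_1\to\infty$ gives the bound on $\gamma_{\rm u}$.

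Finally, suppose $\lambda\ge0$. The curve $y=-\cos(\varphi)\mathbf 1+\sin(\varphi)v$, $0\le\varphi\le\pi$, lies in $\mathcal C$ and satisfies $R(y)\ge\langle y,Py\rangle/\|y\|^2\ge\lambda$. ∎

**Theorem 3.** The following statements hold as $N\to\infty$.

1. Let $\mathcal G$ be the barbell formed by two cliques of size $\lfloor N/3\rfloor$ joined by a path. For all large $N$ and every $t_1\ge0$, the signal $s_2$ has a solution and a time $t_2>t_1$ with
$$\operatorname{osc}x(t_1)\le e^{-t_1/N^3},\qquad\operatorname{osc}x(t_2)\ge\tfrac19e^{-6000\,t_1/N^6}.$$
Hence the minimum of $\gamma_{\rm u}$ over connected graphs on $N$ agents is $\Theta(N^{-6})$.
2. On the line graph, $\gamma_{\rm p}\sim\eta\sim\pi^2/(8N^2)$ and $\gamma_{\rm u}\sim\eta\beta\sim\pi^4/(16N^4)$.
3. On the hypercube, $\gamma_{\rm p}=\Theta(\log N/N)$ and $\gamma_{\rm u}=\Theta(1/N)$.
4. On $d$-regular graphs with $\beta$ bounded away from zero, both rates are $\Theta(d/N)$.

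*Proof.* 1) Take as end layers the cliques without their attachment vertices, and as inner layers the single vertices of the path. Then $\kappa\to1/2$ and $\mathrm{vol}\sim2N^2/9$.

Consider the vector equal to $\pm1$ on the cliques and affine along the path. It has mean zero and its norm tends to $1$. By (1), it gives $1-\lambda\le(54+o(1))N^{-3}$. Proposition 1 gives $1-\lambda\ge N^{-3}$. Apply Proposition 2 with $K=2$ and $\alpha=1-\lambda$, noting that $2\cdot54^2<6000$. The matching lower bound on $\gamma_{\rm u}$ is in Theorem 1.

2) Number the vertices $0,\dots,N-1$, each forming its own layer. Then $\lambda=\lambda_2=\cos\frac\pi{N-1}$.

The restriction of $P$ to the first $k<N$ vertices has the positive eigenvector $\cos\frac{\pi j}{2k}$, with eigenvalue $\cos\frac\pi{2k}$. The same holds at the other end by symmetry. In Definition 2, $w^+$ vanishes at some vertex. So (3) gives $\eta\ge1-\cos\frac\pi{2N-2}$.

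Conversely, take $w_j=\cos\frac{\pi j}{2N-4}$ for $j\le N-2$, $w_{N-1}=0$ and $g=e_{N-1}$. Then $\langle Pw,g\rangle=0$ and $\alpha_w=1-\cos\frac\pi{2N-4}$. The arc of Lemma 6 lies in $\mathcal C$. Letting $K\to\infty$ in Lemma 5 and Proposition 2 gives
$$\eta\le\gamma_{\rm p}\le\alpha_w,\qquad\eta\beta\le\gamma_{\rm u}\le\alpha_w\beta.$$
Both $\eta$ and $\alpha_w$ are asymptotic to $\pi^2/(8N^2)$, and $\beta\sim\pi^2/(2N^2)$.

3) Let $N=2^n$, and layer the cube by Hamming weight. Then $\beta=1-\lambda=2/n$. By transitivity, $h_i=\sum_{k\ge2}\lambda_k^2/(1-\lambda_k)$.

The eigenvalues at most $1/2$ contribute at most $2\operatorname{tr}P^2=2N/n$ to this sum. By Hoeffding's inequality, there are at most $Ne^{-n/8}$ other eigenvalues, and each contributes at most $n/2$. Thus $H=\Theta(N/n)$. Proposition 1 and Theorems 1 and 2 give $\gamma_{\rm p}=\Theta(n/N)$ and $\gamma_{\rm u}=\Omega(1/N)$.

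For the upper bound, let $w$ be the indicator of all but the last two layers, and let $g$ be the indicator of the last layer. Then $\langle Pw,g\rangle=0$ and $\alpha_w=(n-1)/(N-n-1)$. Lemma 6 and Proposition 2 give $\gamma_{\rm u}\le2\alpha_w/n$.

4) Remark 1 and Proposition 1 give $\eta=\Theta(d/N)$. Theorems 1 and 2 give $\eta\beta\le\gamma_{\rm u}\le\gamma_{\rm p}\le2\eta$. ∎

The first statement applies at ordinary accuracies. At time $t_1=N^6/6000$, the agents on the barbell agree to within $e^{-N^3/6000}$, and later they disagree by more than $1/25$. Under linear consensus, disagreement never increases, and it falls below $1/25$ within time $O(N^3\log N)$ on every graph.

## IV. CONCLUSIONS AND FUTURE WORK

For non-decreasing Lipschitz underestimating signals, the synchronization result of [1] holds with an exponential rate that depends only on the graph. This rate can be much smaller than the linear one. A small group of agents can hold the network near a semi-stable fixed point, and the subsequent escape can amplify a tiny disagreement back to constant size. Together, these effects square the worst-case time scale, from $N^3$ to $N^6$.

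Three questions remain. The pointwise rate is determined on general graphs only within a factor of two. The uniform bound $\eta\beta$ is shown to have the right order for the families of Theorem 3, but not for every graph. Finally, we have not optimized the polynomial transient in Theorem 1.
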